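# Sparse Duality for Multifacility Minimax Location Problems via Rademacher Type

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong duality theorem of Wanka and Wilfer for the multifacility minimax location problem uses one dual vector for every distance in the objective function. We show that, for any prescribed positive relative gap, $O(m)$ dual vectors suffice, where $m$ is the number of new facilities. The assumption is that all gauges lie within a fixed factor of one seminorm whose dual has Rademacher type $p>1$. With $n$ dual vectors the relative gap is $O((m/n)^{1-1/p})$. It is $O((m/n)^{r(1-1/p)})$ if the dual gauges are uniformly smooth of power type $r\le p$. These bounds hold in Fréchet spaces, uniformly in the weights, the convex constraint set and the existing facilities, and they come with approximate optimality conditions. Constrained examples show that the exponents are sharp, and that a Banach space admits such a reduction for mixed gauges precisely when it has non-trivial type.

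**Key words:** Conjugate Duality, Minimax Location Problems, Gauges, Optimality Conditions, Rademacher Type, Sparsification.

## 1 Introduction

In a multifacility minimax location problem one places $m$ new facilities so as to minimize the largest weighted distance between two of them, or between one of them and one of $t$ existing facilities. Wanka and Wilfer [20] studied this problem with geometric constraints and a separate gauge for each distance. They proved strong duality and optimality conditions, and they reduced the dual variables to one vector per distance, that is, to at most $m(m-1)+mt$ vectors. Related results cover nonlinear costs, set-up costs and minimal time functions (see [9, 10, 18, 19]). There, too, the number of dual vectors grows with the number of distances.

We ask how many dual vectors are really needed. In $\mathbb R^d$, Helly's theorem shows that $md+1$ suffice, but this says nothing in infinite dimensions. For a single facility, dimension-free approximate answers are known. The smallest enclosing Euclidean ball has core-sets of size $O(1/\varepsilon)$ [4], whereas no dimension-free bound exists for general gauges [8]. Closest to our work are the recent results of Ivanov [11] and of Ivanov and Kadets [12]. Extending [1], they show that a no-dimensional Helly theorem holds exactly in the Banach spaces of non-trivial type, with error $O(n^{1/p-1})$ when the dual has type $p$, and that the exponent is optimal at the supremal type. These results concern one unknown point, and they do not control the effect of coupling $m$ points by arbitrary weights. For least-squares problems, reductions of size linear in the number of unknowns are available through spectral methods (see [6, 7]), which depend on the inner product.

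We study the dual problem of [20] under the restriction that at most $n$ dual vectors are non-zero. Suppose that all gauges are $\kappa$-equivalent to a seminorm whose dual has type $p\in(1,2]$ with constant $T$, and let $1/p+1/q=1$. We prove that the relative duality gap is at most
$$192\,q^3\kappa T\,(m/n)^{1/q}.$$
The dependence on $m$ and $n$ is only through their ratio, with no logarithmic loss, and the weights, the constraint set and the existing facilities do not enter. If the dual gauges are smooth of power type $r\le p$, the exponent improves to $r/q$. The optimality conditions of [20] can be met with the same $n$ vectors, and only the Cauchy–Schwarz equalities among them acquire an error.

We then show by constrained examples that all these exponents are sharp and that neither of the two basic assumptions can be dropped. For fixed $\kappa>1$ this determines the exponent of the worst-case gap in every infinite-dimensional Banach space. We also find the exact order of the gap for the norm of an infinite-dimensional $L_s$-space, $1<s<\infty$. The numerical constants are large and have not been optimized.

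The proof deletes dual vectors at random and reroutes them through a small set of retained ones. Several of its ideas have earlier sources. Random selection under a type assumption is Maurey's method [17]. Repeated sampling outside a retained subgraph, and the rerouting of scalar flows, are used in graph sparsification (see [14, 15]). Our retained set is built like the greedy spanner of [3]. Its size is bounded by an $\ell_q$ version of the principle of Alev, Anari, Lau and Oveis Gharan [2] that mild expansion forces small effective resistance, applied to a subgraph chosen in the manner of Komlós and Szemerédi [13].

## 2 Preliminaries

### 2.1 Gauges and Rademacher type

Let $X$ be a real Fréchet space with topological dual $X^*$. For a closed convex set $C\subseteq X$ with $0\in\operatorname{int}C$, the gauge and the dual gauge are
$$\gamma(y)=\inf\{\lambda>0:y\in\lambda C\},\qquad \gamma^\circ(z)=\sup_{y\in C}\langle z,y\rangle .$$
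Both are sublinear, $\gamma$ is finite and continuous, and $\gamma^\circ(z)>0$ for $z\ne0$. If $\gamma^\circ(z)<\infty$, we have the generalized Cauchy–Schwarz inequality
$$\langle z,y\rangle\le\gamma^\circ(z)\gamma(y).\tag{1}$$
For a continuous seminorm $\|\cdot\|$ on $X$ we put $\|z\|_*=\sup\{\langle z,y\rangle:\|y\|\le1\}$. The normed space $Y=\{z\in X^*:\|z\|_*<\infty\}$ is called the dual of the seminorm.

A normed space $Y$ has *type* $p\in[1,2]$ with constant $T\ge1$ if
$$\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|^p\le T^p\sum_i\|z_i\|^p$$
for all finite families $(z_i)$ in $Y$, where the $\epsilon_i$ are independent uniform signs. It has *non-trivial type* if this holds for some $p>1$. A Banach space has non-trivial type if and only if its dual has (see [11, Theorem 1.3]). Throughout, $q$ is the exponent conjugate to $p$.

**Theorem 2.1.** (Maurey–Pisier [16]) *Let $Y$ be an infinite-dimensional Banach space and $p_0$ the supremum of its types. For all $d\in\mathbb N$ and $\beta>1$ there is a linear map $J:\ell_{p_0}^d\to Y$ with $\beta^{-1}\|c\|_{p_0}\le\|Jc\|\le\|c\|_{p_0}$ for all $c$.*

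In Section 4 we also use two classical inequalities (see [5]):
$$\tfrac12\big(\|u+h\|^p+\|u-h\|^p\big)\le\|u\|^p+\|h\|^p\qquad\text{in }L_p,\ 1\le p\le2,\tag{2}$$
$$\tfrac12\big(\|u+h\|^2+\|u-h\|^2\big)\le\|u\|^2+(\sigma-1)\|h\|^2\qquad\text{in }L_\sigma,\ 2\le\sigma<\infty.\tag{3}$$
By induction on the number of vectors, they give type $p$ with constant $1$ and type $2$ with constant $\sqrt{\sigma-1}$, respectively.

### 2.2 Conjugate duality for the location problem

Let $a_1,\dots,a_t\in X$ be distinct points and let $S\subseteq X^m$ be non-empty, closed and convex. Let $V$ be a set of pairs $jk$ of distinct new facilities, and $\widetilde V$ a set of pairs $ji$ of a new and an existing facility. Their disjoint union $E$ is assumed to be non-empty. Each $e\in E$ carries a weight $w_e>0$ and a gauge $\gamma_e$ as in Section 2.1. We put
$$A_ex=x_j-x_k,\ \ b_e=0\quad(e=jk\in V),\qquad A_ex=x_j,\ \ b_e=a_i\quad(e=ji\in\widetilde V).$$
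The location problem is
$$(P)\qquad\inf_{x\in S}F(x),\qquad F(x)=\max_{e\in E}w_e\gamma_e(A_ex-b_e).$$
For $z\in(X^*)^E$ we write $\operatorname{supp}z=\{e:z_e\ne0\}$, $A^*z=\sum_eA_e^*z_e$ and
$$\Lambda(z)=\sum_{e\in E}\frac{\gamma_e^\circ(z_e)}{w_e},\qquad\Phi(z)=\inf_{x\in S}\langle A^*z,x\rangle-\sum_{e\in E}\langle z_e,b_e\rangle .$$
In this notation the reduced dual problem of [20] is
$$(D)\qquad\sup\{\Phi(z):\Lambda(z)\le1\}.$$
Optimal values are denoted by $v(\cdot)$. We include a short proof of the duality theorem of [20].

**Theorem 2.2.** (strong duality, Wanka–Wilfer) *We have $v(P)=v(D)$, and $(D)$ has an optimal solution.*

*Proof.* For $x\in S$ and $\Lambda(z)\le1$, inequality (1) gives
$$\Phi(z)\le\sum_e\langle z_e,A_ex-b_e\rangle\le\sum_e\gamma_e^\circ(z_e)\gamma_e(A_ex-b_e)\le\Lambda(z)F(x)\le F(x).\tag{4}$$
If $v:=v(P)=0$, then $z=0$ is optimal. Otherwise the open convex set $\{y\in X^E:\max_ew_e\gamma_e(y_e)<v\}$ contains $0$ and is disjoint from the convex set $\{(A_ex-b_e)_e:x\in S\}$. After scaling, a separating functional $z$ is less than $v$ on the first set and at least $v$ on the second. This means $v\Lambda(z)\le v$ and $\Phi(z)\ge v$. $\square$

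### 2.3 Flows in multigraphs

Let $2\le q<\infty$. We consider finite families of directed edges on the vertex set $\{0,\dots,m\}$. Parallel edges are allowed and loops are not. For an edge $e$ from $j$ to $k$ and a real function $\varphi$ on the vertices, let $\nabla_e\varphi=\varphi(j)-\varphi(k)$.

**Lemma 2.1.** *Every non-empty family $H$ of edges has a non-empty subfamily $H'$ such that, for all $\varphi$,*
$$\max_{e\in H'}|\nabla_e\varphi|\le8q^2\Big(\frac m{|H|}\Big)^{1/q}\Big(\sum_{f\in H'}|\nabla_f\varphi|^q\Big)^{1/q}.$$

*Proof.* Put $\delta=1/(2q)$ and $\psi(s)=s-s^{1-\delta}$. The function $\psi$ is strictly increasing on $[1,\infty)$, and $\psi(1)=0$. For a vertex set $W$, let $H(W)$ consist of the edges of $H$ with both ends in $W$. Choose a vertex set $U$ with $|U|\ge2$ that maximizes $\rho=|H(U)|/\psi(|U|)$, and set $H'=H(U)$. Then
$$\rho\ge\frac{|H|}{\psi(m+1)}\ge\frac{|H|}m,\qquad|H(W)|\le\rho\,\psi(|W|)\quad\text{for all }W\ne\emptyset .$$

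Let $W\subset U$ with $1\le|W|\le|U|/2$, and write $a=|W|$ and $b=|U|-a$. Let $B(W)$ and $R(W)$ be the numbers of edges of $H'$ with exactly one end and with at least one end in $W$, respectively. By the concavity of $s^{1-\delta}$ and since $b\ge a$,
$$\begin{aligned}B(W)&\ge\rho\,[\psi(a+b)-\psi(a)-\psi(b)]=\rho\,[a^{1-\delta}+b^{1-\delta}-(a+b)^{1-\delta}]\\&\ge\rho\,[a^{1-\delta}-(1-\delta)ab^{-\delta}]\ge\rho\delta a^{1-\delta}.\end{aligned}$$
Thus $B(W)=\rho\delta s^{1-\delta}$ for some $s\ge a\ge1$. It follows that $R(W)=|H(W)|+B(W)\le\rho\psi(s)+\rho\delta s^{1-\delta}\le\rho s$, and hence
$$B(W)\ge\rho\delta\max\{1,R(W)/\rho\}^{1-\delta}.\tag{5}$$

Now let $\varphi$ be given. After subtracting a median, we may assume that $\varphi$ is positive on at most half of $U$ and negative on at most half of $U$. Enumerate $H'$ as $f_1,f_2,\dots$ in such a way that the values $\alpha_i\le\beta_i$ of $\varphi$ at the ends of $f_i$ satisfy $\beta_1\ge\beta_2\ge\cdots$. Put
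$$\omega_i=(\rho\delta)^{-1}\max\{1,i/\rho\}^{\delta-1}.$$
For $0\le\tau<\max_U\varphi$, estimate (5) applies to $W_\tau=\{u\in U:\varphi(u)>\tau\}$. The edges counted by $B(W_\tau)$ are the $f_i$ with $\alpha_i\le\tau<\beta_i$. For such an $i$, all of $f_1,\dots,f_i$ have an end in $W_\tau$. So $R(W_\tau)\ge i$, and (5) gives $1/B(W_\tau)\le\omega_i$. Summing over these edges, we obtain
$$1\le\sum_{i:\ \alpha_i\le\tau<\beta_i}\omega_i .$$
Integration over $\tau$ and Hölder's inequality yield
$$\max_U\varphi\le\sum_i\omega_i(\beta_i-\alpha_i)\le\|\omega\|_p\Big(\sum_{f\in H'}|\nabla_f\varphi|^q\Big)^{1/q}.$$
Since $(1-\delta)p=1+p/(2q)$, we have
$$\|\omega\|_p^p\le(\rho\delta)^{-p}\rho\int_0^\infty\max\{1,s\}^{(\delta-1)p}\,ds=(2q)^p(2q-1)\rho^{1-p}.$$
Therefore $\|\omega\|_p\le4q^2\rho^{-1/q}\le4q^2(m/|H|)^{1/q}$. Adding the corresponding estimate for $-\varphi$ bounds $\max_U\varphi-\min_U\varphi$, which proves the claim. $\square$

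The next lemma selects few edges through which every other edge can be routed with small $\ell_p$-norm. The fact that it respects an arbitrary order will make our bounds independent of the weights.

**Lemma 2.2.** *Let $I$ be a linearly ordered family of edges and let $0<\theta\le1$. There are a subfamily $H\subseteq I$ with $|H|\le m(16q^2/\theta)^q$ and real numbers $\phi_{ef}$, for $e\in I\setminus H$ and $f\in H$, such that $\phi_{ef}=0$ unless $f$ precedes $e$, and*
$$\nabla_e=\sum_{f\in H}\phi_{ef}\nabla_f,\qquad\sum_{f\in H}|\phi_{ef}|^p\le\theta^p\qquad(e\in I\setminus H).\tag{6}$$

*Proof.* Go through $I$ in the given order. Add an edge to $H$ exactly when it has no representation (6) by the edges added before it. Only the size of $H$ has to be checked.

Suppose that $|H|>m(16q^2/\theta)^q$. Take $H'$ from Lemma 2.1 and let $e$ be its last edge. Write $\Sigma(\varphi)=(\sum_{f\in H'\setminus\{e\}}|\nabla_f\varphi|^q)^{1/q}$. For all $\varphi$ we have
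$$|\nabla_e\varphi|\le\tfrac\theta2\big(|\nabla_e\varphi|+\Sigma(\varphi)\big),\qquad\text{and hence}\qquad|\nabla_e\varphi|\le\theta\,\Sigma(\varphi).$$
So $(\nabla_f\varphi)_{f\in H'\setminus\{e\}}\mapsto\nabla_e\varphi$ is a well-defined linear functional of norm at most $\theta$ on a subspace of $\ell_q(H'\setminus\{e\})$. A Hahn–Banach extension of it gives a representation (6) of $e$ by earlier edges of $H$. This contradicts $e\in H$. $\square$

## 3 Sparse duality for problems with mixed gauges

For $n\in\mathbb N$ we assign to $(P)$ the dual problem
$$(D_n)\qquad\sup\{\Phi(z):\Lambda(z)\le1,\ |\operatorname{supp}z|\le n\}.$$
For $n\ge|E|$ this is $(D)$. Let $(P_I)$ be the problem obtained from $(P)$ by keeping only the distances indexed by $I\subseteq E$. Applying Theorem 2.2 to these finitely many problems, we see that $(D_n)$ has an optimal solution and that
$$v(D_n)=\max\{v(P_I):1\le|I|\le n\}\le v(P).\tag{7}$$

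Throughout this section we make the following assumptions.

**(A1)** There are a continuous seminorm $\|\cdot\|$ on $X$ and a number $\kappa\ge1$ such that $\|y\|\le\gamma_e(y)\le\kappa\|y\|$ for all $y\in X$ and $e\in E$.

**(A2)** The dual $Y$ of this seminorm has type $p\in(1,2]$ with constant $T\ge1$.

From (A1) we get
$$\gamma_e^\circ(z)\le\|z\|_*\le\kappa\gamma_e^\circ(z).\tag{8}$$
We also fix $r\in[1,p]$ and $L\ge1$ such that
$$\tfrac12\big(\gamma_e^\circ(u+h)+\gamma_e^\circ(u-h)\big)\le1+L\|h\|_*^r\qquad\text{whenever }e\in E,\ \gamma_e^\circ(u)=1,\ h\in Y.\tag{9}$$
This is no further restriction, because $r=L=1$ is always admissible by sublinearity and (8). In particular, the gauges may be asymmetric and non-smooth. Finally, we set
$$\eta_n=6qL\,(32q^2\kappa T)^r\Big(\frac mn\Big)^{r/q}.\tag{10}$$

We regard $jk\in V$ as an edge from $j$ to $k$, and $ji\in\widetilde V$ as an edge from $j$ to the vertex $0$. With the convention $x_0=0$, the vector $A_ex$ is the difference of the values of $x$ at the ends of $e$. Hence every linear relation among the $\nabla_e$ also holds among the $A_e$.

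Let $\Lambda(z)<\infty$. By a *rerouting* of $z$ we mean a random element $Z$ of $Y^E$ with finitely many values such that $\mathbb EZ=z$ and, for every outcome,
$$A^*Z=A^*z,\qquad\operatorname{supp}Z\subseteq\operatorname{supp}z.$$

**Lemma 3.1.** *Let $\nu\ge(32q^2)^qm$ be real, and let $z$ satisfy $\Lambda(z)<\infty$ and $|\operatorname{supp}z|\le6\nu/5$. Then $z$ has a rerouting $Z$ with $|\operatorname{supp}Z|\le\nu$ for every outcome and*
$$\mathbb E\Lambda(Z)\le\Big(1+L(32q^2\kappa T)^r(m/\nu)^{r/q}\Big)\Lambda(z).$$

*Proof.* Let $I=\operatorname{supp}z$. If $|I|\le\nu$ we take $Z=z$, so let $|I|>\nu$. For $e\in I$ put
$$\lambda_e=\gamma_e^\circ(z_e)/w_e>0,\qquad c_e=\lambda_ew_e^q.$$
As $q(p-1)=p$, we have $c_e^{1-p}=\lambda_e(\lambda_ew_e)^{-p}$. Together with (8) this gives
$$c_e^{1-p}\|z_e\|_*^p\le\kappa^p\lambda_e.\tag{11}$$
Order $I$ by non-increasing $c_e$ and apply Lemma 2.2 with $\theta=16q^2(2m/\nu)^{1/q}\le1$. We obtain $H$ and $(\phi_{ef})$ with $|H|\le\nu/2<|I|/2$ and
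$$\phi_{ef}\ne0\ \Longrightarrow\ c_f^{1-p}\le c_e^{1-p}.\tag{12}$$

Arrange the elements of $I\setminus H$ in disjoint pairs, leaving out at most one, and let $J$ be the union of the pairs. Since $|I\setminus H|\ge|I|/2\ge2$, there are at least $|I|/6$ pairs. Choose uniform random signs $\epsilon_e$, $e\in J$, which are opposite within each pair and independent for different pairs. Define
$$y_f=\sum_{e\in J}\epsilon_e\phi_{ef}z_e\quad(f\in H),\qquad Z_e=\begin{cases}(1+\epsilon_e)z_e,&e\in J,\\ z_e-y_e,&e\in H,\\ z_e,&\text{otherwise.}\end{cases}$$
Then $\mathbb EZ=z$ and $\operatorname{supp}Z\subseteq I$. By (6),
$$A^*Z-A^*z=\sum_{e\in J}\epsilon_e\Big(A_e^*-\sum_{f\in H}\phi_{ef}A_f^*\Big)z_e=0,$$
so $Z$ is a rerouting of $z$. One component in each pair vanishes, whence $|\operatorname{supp}Z|\le5|I|/6\le\nu$.

It remains to estimate $\mathbb E\Lambda(Z)$. For $e\notin H$, positive homogeneity gives $\mathbb E\gamma_e^\circ(Z_e)=\gamma_e^\circ(z_e)$. For $f\in H$ put $\xi_f=\|y_f\|_*/(\lambda_fw_f)$. The vectors $y_f$ and $-y_f$ have the same distribution. So (9), with $u=z_f/(\lambda_fw_f)$ and $h=y_f/(\lambda_fw_f)$, gives $\mathbb E\gamma_f^\circ(Z_f)/w_f\le\lambda_f(1+L\,\mathbb E\xi_f^r)$. Hence
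$$\mathbb E\Lambda(Z)\le\Lambda(z)+L\sum_{f\in H}\lambda_f\mathbb E\xi_f^r.\tag{13}$$
We apply (A2) to $y_f$, with one sign for each pair, and use $\|u-u'\|_*^p\le2^{p-1}(\|u\|_*^p+\|u'\|_*^p)$ within the pairs. Using then (12), (6) and (11), we find
$$\begin{aligned}\sum_{f\in H}\lambda_f\mathbb E\xi_f^p&=\sum_{f\in H}c_f^{1-p}\,\mathbb E\|y_f\|_*^p\le2^{p-1}T^p\sum_{f\in H}\sum_{e\in J}c_f^{1-p}|\phi_{ef}|^p\|z_e\|_*^p\\&\le2^{p-1}T^p\theta^p\sum_{e\in J}c_e^{1-p}\|z_e\|_*^p\le(2^{1/q}\kappa T\theta)^p\Lambda(z).\end{aligned}$$
Since $r\le p$ and $\sum_{f\in H}\lambda_f\le\Lambda(z)$, Hölder's inequality gives
$$\sum_{f\in H}\lambda_f\mathbb E\xi_f^r\le(2^{1/q}\kappa T\theta)^r\Lambda(z).$$
As $2^{1/q}\theta\le32q^2(m/\nu)^{1/q}$, the assertion follows from (13). $\square$

We can now prove the main result.

**Theorem 3.1.** (sparse duality) *Assume (A1) and (A2), let $r$ and $L$ satisfy (9), and let $\eta_n$ be given by (10). For every $n\in\mathbb N$ the problem $(D_n)$ has an optimal solution, and*
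$$(1-\eta_n)\,v(P)\le v(D_n)\le v(P).$$
*Moreover, let $v(P)>0$ and $\eta_n<1$, and let $\bar z$ be any optimal solution of $(D)$. Then there is $z$ with $|\operatorname{supp}z|\le n$, $\Lambda(z)=1$ and $\Phi(z)\ge(1-\eta_n)v(P)$ such that $\operatorname{supp}z\subseteq\operatorname{supp}\bar z$ and $A^*z$ is a positive multiple of $A^*\bar z$.*

*Proof.* Attainment and the upper bound were noted in (7). The lower bound is trivial if $v(P)=0$ or $\eta_n\ge1$, because $v(D_n)\ge0$. By Theorem 2.2, it therefore suffices to prove the last statement.

From $\eta_n<1$ we get $n\ge(32q^2)^qm$. Put $\nu_i=(6/5)^in$ and choose $l\ge0$ with $|E|\le\nu_{l+1}$. Starting from $\bar z$, apply Lemma 3.1 successively with $\nu=\nu_l,\dots,\nu_0$, each time conditionally on the preceding outcome. The result is a rerouting $Z$ of $\bar z$ with $|\operatorname{supp}Z|\le n$ and
$$\mathbb E\Lambda(Z)\le\exp\Big(L(32q^2\kappa T)^r(m/n)^{r/q}\sum_{i\ge0}(5/6)^{ir/q}\Big)\le\exp(\eta_n).$$
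Here we used Bernoulli's inequality $(5/6)^{r/q}\le1-r/(6q)$.

Since $A^*Z=A^*\bar z$ for every outcome,
$$\Phi(Z)=\Phi(\bar z)-\sum_e\langle Z_e-\bar z_e,b_e\rangle .$$
Thus $\mathbb E\Phi(Z)=\Phi(\bar z)=v(P)$, and
$$\mathbb E\big[\Phi(Z)-(1-\eta_n)v(P)\Lambda(Z)\big]\ge v(P)\big(1-(1-\eta_n)\exp(\eta_n)\big)>0.$$
So some outcome $z'$ satisfies $\Phi(z')>(1-\eta_n)v(P)\Lambda(z')$. It is non-zero because $\Phi(0)=0$, and hence $0<\Lambda(z')<\infty$. The vector $z=z'/\Lambda(z')$ has all the required properties. $\square$

**Theorem 3.2.** (optimality conditions) *Under the assumptions of Theorem 3.1, let $v(P)>0$ and $\eta_n<1$.*

*(a) There is $z\in(X^*)^E$, with support $I$ of size at most $n$, such that every optimal solution $\bar x$ of $(P)$ satisfies*

*(i) $\displaystyle\langle A^*z,\bar x\rangle=\inf_{x\in S}\langle A^*z,x\rangle$,*

*(ii) $w_e\gamma_e(A_e\bar x-b_e)=F(\bar x)$ for all $e\in I$,*

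*(iii) $\displaystyle\sum_{e\in I}\gamma_e^\circ(z_e)/w_e=1$,*

*(iv) $\displaystyle\sum_{e\in I}\big[\gamma_e^\circ(z_e)\gamma_e(A_e\bar x-b_e)-\langle z_e,A_e\bar x-b_e\rangle\big]\le\eta_nF(\bar x)$.*

*(b) If $\bar x\in S$ and some $z$ with support $I$ satisfy (i)–(iv), then*
$$(1-\eta_n)F(\bar x)\le\Phi(z)\le v(P)\le F(\bar x).$$

*Proof.* Whenever (i)–(iii) hold, the left-hand side of (iv) equals $F(\bar x)-\Phi(z)$. Together with (4) this proves (b).

For (a), take $\bar z$ and $z$ as in Theorem 3.1, and let $\bar x$ be optimal. For the pair $(\bar x,\bar z)$, all inequalities in (4) are equalities. The first gives (i) for $\bar z$, and the third gives (ii) on $\operatorname{supp}\bar z$. Both properties pass to $z$, since $A^*z$ is a positive multiple of $A^*\bar z$ and $I\subseteq\operatorname{supp}\bar z$. Condition (iii) is $\Lambda(z)=1$, and (iv) follows from $\Phi(z)\ge(1-\eta_n)F(\bar x)$. $\square$

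**Remark 3.1.** For $0<\varepsilon<1$, the relative gap is at most $\varepsilon$ as soon as
$$n\ge(32q^2\kappa T)^q\,(6qL/\varepsilon)^{q/r}\,m.$$
By (7), a subproblem with at most $n$ of the original distances, with unchanged weights, then has optimal value at least $(1-\varepsilon)v(P)$.

**Remark 3.2.** Several inequivalent seminorms can be handled at once. Let $E$ be partitioned into $E_0,E_1,\dots,E_k$. Suppose that each of $E_1,\dots,E_k$ satisfies (A1), (A2) and (9) with its own seminorm and common constants, while the gauges in $E_0$ are arbitrary. In the proof of Theorem 3.1 we can reroute the restrictions of $\bar z$ to $E_1,\dots,E_k$ separately and leave the remaining components unchanged. This gives $v(D_{|E_0|+kn})\ge(1-\eta_n)v(P)$.

## 4 The worst-case duality gap in Banach spaces

Let $X$ be a Banach space. We denote by $\Delta_X(m,n,\kappa)$ the supremum of the relative gap $1-v(D_n)/v(P)$ over all problems $(P)$ in $X$ that have $m$ new facilities, satisfy $v(P)>0$, and fulfil (A1) with the norm of $X$ and the constant $\kappa$. The constraint set is part of the data over which the supremum is taken.

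All our lower bounds come from one configuration. Let $p\in[1,2]$ and $n\ge m$, and put $t=6n$ and $M=(n/m)^{1/q}$, where $1/q=0$ if $p=1$. In $\ell_q^{t+1}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_t$, define for $1\le i\le t$
$$d_i=2^{-1/q}(\mathbf e_0+\mathbf e_i),\qquad g_i(y)=2^{-1/p}\big(y(0)+y(i)\big).$$
Then $\|d_i\|_q=\|g_i\|_p=g_i(d_i)=1$. The existing facilities are $a_i=-d_i$. We take $V=\emptyset$, let $\widetilde V$ consist of all pairs $ji$, give them weight $1$, and put
$$S_0=\Big\{x\in(\ell_q^{t+1})^m:\sum_{j=1}^m\sum_{i=1}^tg_i(x_j)\ge0\Big\}.$$

**Lemma 4.1.** *(a) Every $x\in S_0$ satisfies $\max_{j,i}g_i(x_j-a_i)\ge1$.*

*(b) For every $I\subseteq\widetilde V$ with $|I|\le n$ there is $u\in S_0$ such that $g_i(u_j)=-1$ for all $ji\in I$, and $\|u_j\|_q\le10M$ and $\|u_j\|_\infty\le6$ for all $j$.*

*Proof.* (a) The average of the numbers $g_i(x_j-a_i)=g_i(x_j)+1$ is at least $1$.

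(b) Let $I_j=\{i:ji\in I\}$ and put
$$u_j=\begin{cases}-2^{1/p}\mathbf e_0,&|I_j|>2n/m,\\ 2^{1/p}\big(2\mathbf e_0-3\sum_{i\in I_j}\mathbf e_i\big),&\text{otherwise.}\end{cases}$$
Then $g_i(u_j)=-1$ for $i\in I_j$. Moreover $\|u_j\|_\infty\le6$ and $\|u_j\|_q\le4+6M\le10M$. The sum $\sum_ig_i(u_j)$ equals $-t$ in the first case and $2t-3|I_j|$ in the second. The first case occurs for fewer than $m/2$ indices $j$, so $\sum_{j,i}g_i(u_j)\ge tm/2-3n\ge0$. $\square$

**Theorem 4.1.** (lower bound) *Let $X$ be an infinite-dimensional Banach space and $p_0$ the supremum of the types of $X^*$. For all $n\ge m$ and $\kappa\ge1$,*
$$\Delta_X(m,n,\kappa)\ge\frac{\kappa-1}{\kappa+10(n/m)^{1-1/p_0}}.$$

*Proof.* We use the configuration with $p=p_0$. Let $\beta>\beta'>1$, and take $J:\ell_p^{t+1}\to X^*$ from Theorem 2.1 for the constant $\beta'$. Define $Q:X\to\ell_q^{t+1}$ by $Qy=(\langle J\mathbf e_i,y\rangle)_{i=0}^t$. Then $Q^*=J$ and $\|Q\|\le1$. The image of the unit ball under $Q$ is a convex subset of $\ell_q^{t+1}$ with support function $\|Jc\|\ge\|c\|_p/\beta'$. It therefore contains the open ball of radius $1/\beta'$. Hence each $c\in\ell_q^{t+1}$ has a preimage $\hat c\in X$ with $\|\hat c\|\le\beta\|c\|_q$.

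Consider the problem in $X$ with existing facilities $\hat a_i$, constraint set $\{x:(Qx_1,\dots,Qx_m)\in S_0\}$ and gauges
$$\gamma_{ji}(y)=\max\{\|y\|,\ \kappa|g_i(Qy)|\}.$$
It satisfies (A1), and $v(P)\ge\kappa$ by Lemma 4.1(a).

Put $\varepsilon=(\kappa-1)/(\kappa+10M)$, so that $1+10\varepsilon M=\kappa(1-\varepsilon)$. Given $I$ with $1\le|I|\le n$, take $u$ from Lemma 4.1(b). The feasible point $x_j=\varepsilon\hat u_j$ shows that
$$v(P_I)\le\max\{\beta(1+10\varepsilon M),\ \kappa(1-\varepsilon)\}=\beta\kappa(1-\varepsilon).$$
By (7), the relative gap is at least $1-\beta(1-\varepsilon)$. Now let $\beta\to1$. $\square$

Letting $\kappa\to\infty$, we see that without (A1) the relative gap can be arbitrarily close to $1$ for any $n$, even in a Hilbert space. The next statement shows that (A2) cannot be dropped either.

**Corollary 4.1.** *Let $X$ and $p_0$ be as in Theorem 4.1 and let $\kappa>1$. The following are equivalent:*

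*(i) $X$ has non-trivial type;*

*(ii) for every $\varepsilon>0$ there is $K\in\mathbb N$ such that $\Delta_X(m,Km,\kappa)\le\varepsilon$ for all $m$;*

*(iii) $\lim_{n\to\infty}\Delta_X(m,n,\kappa)=0$ for some $m$.*

*In all cases, $\Delta_X(m,n,\kappa)=(m/n)^{1-1/p_0+o(1)}$ as $n/m\to\infty$ with $\kappa$ fixed. If $p_0>1$ and $X^*$ has type $p_0$, then*
$$\Delta_X(m,n,\kappa)\asymp\min\{1,\ \kappa(m/n)^{1-1/p_0}\}\qquad(n\ge m,\ \kappa\ge2),$$
*with constants depending only on $X$.*

*Proof.* Theorem 3.1 with $r=L=1$ shows that (i) implies (ii). Since $\Delta_X$ is non-increasing in $n$, (ii) implies (iii). If (i) fails, then $p_0=1$, and Theorem 4.1 gives $\Delta_X\ge(\kappa-1)/(\kappa+10)$ for all $n\ge m$. So (iii) fails.

The two lower estimates follow from Theorem 4.1. The upper estimates follow from $\Delta_X\le1$ and from Theorem 3.1 with $r=L=1$, applied to each $p\in(1,p_0)$ and to $p=p_0$, respectively. $\square$

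The gain from smoothness in Theorem 3.1 is also best possible.

**Theorem 4.2.** (sharpness for smooth dual gauges) *Let $1<r\le p\le2$ and $s=r/(r-1)$. For all $n\ge m$ there is a problem $(P)$ that satisfies (A1), (A2) and (9) with $\kappa=6$ and $T=L=1$, and for which $v(P)>0$ and*
$$1-\frac{v(D_n)}{v(P)}\ge\frac1{4s\,11^r}\Big(\frac mn\Big)^{r/q}.$$

*Proof.* Take the configuration in $\ell_q^{t+1}$ with the gauges
$$\gamma_{ji}(y)=\big(|g_i(y)|^s+\|y-g_i(y)d_i\|_q^s\big)^{1/s}.$$
Since $\frac12\|y\|_q\le\gamma_{ji}(y)\le3\|y\|_q$, assumptions (A1) and (A2) hold for $\|\cdot\|=\frac12\|\cdot\|_q$ with $\kappa=6$ and $T=1$.

Inequality (2) remains true in $\ell_p$ when the powers $p$ are replaced by $r$. Indeed, after taking roots, this replacement does not increase the power mean on the left and does not decrease the right-hand side. The inequality with powers $r$ passes to the $\ell_r$-sum $\mathbb R\oplus_r\ell_p^{t+1}$ and to its quotients. The norm $\gamma_{ji}^\circ$ is such a quotient norm, because $\gamma_{ji}$ is the norm of a subspace of $\mathbb R\oplus_s\ell_q^{t+1}$. So the left-hand side of (9) is at most $(1+\gamma_{ji}^\circ(h)^r)^{1/r}\le1+\|h\|_*^r$.

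Lemma 4.1(a) gives $v(P)\ge1$. Let $1\le|I|\le n$, take $u$ from Lemma 4.1(b), and put $\varepsilon=\frac12(11M)^{-r}$. For $ji\in I$ we obtain, using $(r-1)s=r$ and $s\ge2$,
$$\gamma_{ji}(\varepsilon u_j+d_i)^s=(1-\varepsilon)^s+\varepsilon^s\|u_j+d_i\|_q^s\le1-\varepsilon+(11\varepsilon M)^s\le1-\frac\varepsilon2 .$$
Thus $v(P_I)\le1-\varepsilon/(2s)$, and (7) completes the proof. $\square$

We now turn to the case in which all distances are measured by one Lebesgue norm.

**Corollary 4.2.** *Let $1<s<\infty$, let $X=L_s(\mu)$ be infinite-dimensional, and put $q=\max\{s,2\}$. Then*
$$\Delta_X(m,n,1)\asymp(m/n)^{1/(q-1)}\qquad(n\ge m),$$
*with constants depending only on $s$.*

*Proof.* By (2) for $s\ge2$ and by (3) for $s<2$, conditions (A2) and (9) hold with $r=p=q/(q-1)$ and with constants depending only on $s$. Since $p/q=1/(q-1)$, Theorem 3.1 gives the upper bound.

For the lower bound, take the configuration in $\ell_q^{t+1}$ with all gauges equal to $\|\cdot\|_q$. Again $v(P)\ge1$. Let $I$ and $u$ be as in Lemma 4.1(b), and let $ji\in I$ and $0<\varepsilon\le1$. Apply Taylor's formula in the coordinates $0$ and $i$, using $g_i(u_j)=-1$ and $\|u_j\|_\infty\le6$. Bound the contribution of the other coordinates by $\|\varepsilon u_j\|_q^q$. This gives
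$$\|d_i+\varepsilon u_j\|_q^q\le1-q\varepsilon+C_q\varepsilon^2+(10\varepsilon M)^q,$$
where $C_q$ depends only on $q$. Choose $c\in(0,1)$ with $C_qc+10^qc^{q-1}\le q/2$, and put $\varepsilon=cM^{-p}$. The right-hand side is then at most $1-q\varepsilon/2$. So $v(P_I)\le1-\varepsilon/2$, and the relative gap is at least $\frac c2(m/n)^{1/(q-1)}$.

Finally, $X$ contains copies of $\ell_q^{t+1}$ with distortion arbitrarily close to $1$. For $s\ge2$ one takes disjointly supported functions, and for $s<2$ one uses Dvoretzky's theorem. Transferring the points and the constraint set to these copies proves the claim. $\square$

**Example 4.1.** Let $X=\mathbb R^d$ with $d\ge2$, and suppose that the mixed gauges are comparable with the rectilinear norm, that is, $\|y\|_1\le\gamma_e(y)\le\kappa\|y\|_1$. Put $\sigma=\max\{2,\ln d\}$ and $s=\sigma/(\sigma-1)$. Then $\|y\|_s\le\|y\|_1\le3\|y\|_s$. So (A1) holds for $\|\cdot\|_s$ with constant $3\kappa$, and (A2) holds with $p=2$ and $T=\sqrt{\sigma-1}$. By Theorem 3.1, a relative gap of at most $\varepsilon\in(0,1)$ is reached with
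$$O(\kappa^2\varepsilon^{-2}\,m\log d)$$
dual vectors. The exact bound supplied by Helly's theorem is $md+1$.

**Geometrical interpretation.** Wanka and Wilfer [20] read the dual vectors as forces along the links between facilities. In this picture $A^*z$ lists the resultant forces at the new facilities. In the proof of Lemma 3.1, some forces are removed and others are doubled. The resulting imbalance is carried by the links in $H$, so every resultant stays the same. By Lemma 2.2 each correction is spread thinly over these links, and by (A2) different corrections largely cancel. The final system of $n$ forces therefore still acts only along links of maximal weighted length, and it is still exactly balanced by a reaction of the constraint set. The only loss lies in the alignment of the forces with their links, which is what condition (iv) of Theorem 3.2 measures.
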